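# How Much Does Pure Exploitation Cost Without Decoys? Compounding Leverage for Greedy LSVI

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free reinforcement learning; linear Bellman completeness; linear MDPs; greedy LSVI; regret lower bounds.

## Summary

Saravanan & Salla (2026) state that GREEDY-LSVI has regret $\widetilde O(H^3(1+L)d\sqrt K)$ on decoy-free linear Bellman-complete MDPs, under closure and boundedness assumptions. Their leverage constant $L$ measures how far one change of action moves the features, relative to the on-policy covariance. We show that this bound is false, because leverage compounds across stages. When every greedy policy has leverage at most $L$ and $K$ is large enough, the worst-case coefficient of $\sqrt K$ at the best ridge parameter is $(1+L)^H-1$. This holds up to logarithms and polynomial factors in the horizon, dimension and parameter norm.

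## Contribution(s)

1. For $K\gtrsim H^2(1+L)^{2H}$, we construct a two-dimensional decoy-free instance of leverage at most $L$. On it, GREEDY-LSVI has regret $\Omega(H^{-1}((1+L)^H-1)\sqrt K)$ with probability at least $1/4$, for every ridge parameter (Theorem 6.1).

   *Context:* The instance meets every hypothesis of Theorems 6.7 and 6.9 of Saravanan & Salla (2026). Both theorems fail already at $H=2$.

2. For a suitable ridge parameter, we prove an upper bound with the same dependence on $L$ and $K$ (Theorem 6.4). Under a witnessed margin $\gamma_0$, the matching rate is $((1+L)^H-1)^2/\gamma_0$ (Theorem 6.6).

   *Context:* These upper bounds require bounded optimal parameters, and the leverage condition for optimal as well as suboptimal greedy policies.

3. With clipped targets, the same algorithm has regret polynomial in $H$ and linear in $L$ on normalized linear MDPs (Theorem 6.5).

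   *Context:* The lower bound also covers clipped targets. At fixed leverage, the two models are therefore exponentially separated for this algorithm.

## Abstract

We study GREEDY-LSVI in linear Bellman-complete MDPs with horizon $H$, bounded optimal parameters, and leverage at most $L$ under every greedy policy. For $K\gtrsim H^2(1+L)^{2H}$ episodes, its worst-case regret at the best ridge parameter is $((1+L)^H-1)\sqrt K$, up to logarithms and polynomial factors in $H$, the dimension and the parameter bound. The hard instances have two features, two actions, deterministic transitions and no decoys. They refute the two regret upper bounds of Saravanan & Salla (2026). Exponential dependence on $H$ persists for a greedy maximum-likelihood learner that knows the environment up to one bit. It disappears in normalized linear MDPs when regression targets are clipped.

## 1 Introduction

A greedy learner can remain wrong forever if its own data are consistent with a model in which its policy is optimal. Such a model is called a decoy. Saravanan & Salla (2026) relate decoys in linear RL to feature directions that a policy never excites. They also state that, once decoys are excluded, a one-step leverage constant $L$ controls regret at a polynomial cost in the horizon. We ask: *what is the best regret guarantee that one-step leverage can give?*

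The difficulty is that an action changes the scale of later observations. Suppose that a bad action divides a reward-relevant feature by $1+L$. Each decision then has leverage at most $L$, but $H$ bad decisions divide the signal by $(1+L)^H$. A learner that underestimates the feature's coefficient takes all the bad actions, and so corrects its estimate very slowly.

We turn this observation into a lower bound with the exact base and exponent (Theorem 6.1). The exponential factor multiplies $\sqrt K$ for all sufficiently large $K$, so it cannot be confined to a burn-in term. It survives every ridge parameter, either tie-breaking order, and clipping of the targets.

We match the bound when all greedy policies have leverage at most $L$ and the ridge parameter is tuned (Theorem 6.4). We also explain why linear MDPs behave differently. Over $h$ stages, leverage accumulates to at most $hL$ in a linear MDP, while it can reach $(1+L)^h-1$ under Bellman completeness (Theorem 5.1).

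## 2 Related work

Decoys and self-identifiability are due to Slivkins et al. (2025). They characterize the success of greedy learning over finite model classes, including episodic RL, with instance-dependent constants. Our setting, leverage constant and margin condition come from Saravanan & Salla (2026), the closest prior work. Their lower bound uses a decoy, whereas our instances have none. Our counterexample does not affect their geometric characterization of decoys.

Civitavecchia & Papini (2025) bound the regret of greedy LSVI by $O(H^3\sqrt{dK/\lambda_0})$ under feature diversity $\lambda_0$. This is consistent with our results, since our covariances can have exponentially small eigenvalues. Other positive results cover exogenous MDPs (Liang et al., 2026) and finite partial monitoring (Karajgikar et al., 2026).

Exponential error growth is known when only realizability is assumed (Wang et al., 2021; Weisz et al., 2021). Our upper bound uses a stagewise error recursion of that kind. Myopic exploration is also known to be exponentially slow on combination locks (see Dann et al., 2022). Our instances, however, are Bellman complete and have bounded leverage under every greedy policy. Trapping a greedy learner by an unfavorable random-walk excursion is a familiar device (e.g., Banihashem et al., 2023). Here the learner also controls the step size of the walk.

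With exploration, Bellman completeness permits polynomial regret (Zanette et al., 2020). For deterministic transitions, the randomized algorithm of Wu et al. (2025) has expected regret $\widetilde O(d^{5/2}H^{5/2}+d^2H^{3/2}\sqrt K)$. That guarantee applies to our hard instances.

## 3 Preliminaries and setup

Throughout, $c$ and $C$ are positive universal constants whose values may change, and
$$\widetilde L:=1+L,\qquad \Psi:=\widetilde L^H-1 .$$

### 3.1 MDPs and regret

An MDP has a standard Borel state space, finitely many actions, horizon $H$, a fixed initial law, kernels $P_h$, and rewards in $[0,1]$ with means $r_h$. Write $P_hf(s,a)=\mathbb E[f(S_{h+1})\mid s,a]$. For a deterministic Markov policy $\pi$, let $\rho_h^\pi$ be the law of $S_h$, and let $g_h^\pi(s)=V_h^\star(s)-Q_h^\star(s,\pi_h(s))$. Telescoping the Bellman equations gives
$$V_1^\star-V_1^\pi=\sum_{h=1}^H\mathbb E^\pi g_h^\pi(S_h),\tag{1}$$
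where the values on the left are averaged over the initial state. If episode $k$ uses $\pi^k$, then $\mathrm{Reg}(K)=\sum_{k\le K}(V_1^\star-V_1^{\pi^k})$.

### 3.2 Bellman completeness and linear MDPs

Known features $\phi_h(s,a)\in\mathbb R^d$ have norm at most one. A function is *linear* at stage $h$ if it equals $\langle\phi_h,w\rangle$ for some $w$. The MDP is *linear Bellman complete* if $r_h+P_h\max_aQ(\cdot,a)$ is linear whenever $Q$ is linear at stage $h+1$, with $Q=0$ at stage $H+1$. In that case $Q_h^\star=\langle\phi_h,w_h^\star\rangle$, and we take $w_h^\star$ of minimum norm.

A *normalized linear MDP* (Jin et al., 2020) satisfies more. Each $r_h$ is linear with a coefficient vector of norm at most $\sqrt d$. For every bounded measurable $f$, the function $P_hf$ is linear with a coefficient vector of norm at most $\sqrt d\|f\|_\infty$.

Ties between actions are broken by a fixed order. Let $\Pi$ be the set of *greedy policies*, those of the form $\pi_h(s)=\arg\max_a\langle\phi_h(s,a),w_h\rangle$.

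### 3.3 GREEDY-LSVI

Fix $\lambda>0$. Let $\phi_{i,h}$ be the feature observed at stage $h$ of episode $i$, and put
$$G_{k,h}=\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top,\qquad W_{k,h}=\lambda I+G_{k,h}.$$
Before episode $k$, the algorithm sets $\widehat V_{k,H+1}=0$ and computes, for $h=H,\dots,1$,
$$\widehat w_{k,h}=W_{k,h}^{-1}\sum_{i<k}\phi_{i,h}\big(R_{i,h}+\widehat V_{k,h+1}(S_{i,h+1})\big),\qquad \widehat Q_{k,h}=\langle\phi_h,\widehat w_{k,h}\rangle .$$
The *plain* version, which is Algorithm 1 of Saravanan & Salla (2026), uses $\widehat V_{k,h}=\max_a\widehat Q_{k,h}(\cdot,a)$. The *clipped* version projects this value onto $[0,H-h+1]$. Both versions act greedily with respect to the unclipped scores $\widehat Q_{k,h}$.

## 4 Leverage and ladders

### Leverage and decoys

For deterministic Markov $\pi$, define
$$\Sigma_h(\pi)=\mathbb E^\pi[\phi_h(S_h,A_h)\phi_h(S_h,A_h)^\top],\qquad \Delta_h^\pi(s,a)=\phi_h(s,a)-\phi_h(s,\pi_h(s)).$$
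We write $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$.

**Definition 4.1 (Leverage).** A policy $\pi$ has *leverage at most $L$* if, for every $h$ and $\rho_h^\pi$-almost every $s$,
$$|\langle u,\Delta_h^\pi(s,a)\rangle|\le L\|u\|_{\Sigma_h(\pi)}\qquad\text{for all }a\text{ and }u.\tag{2}$$
The class $\mathcal C(d,H,L,B)$ consists of the linear Bellman-complete MDPs in which $\max_h\|w_h^\star\|_2\le B$ and every $\pi\in\Pi$ has leverage at most $L$.

Equivalently, $\Delta_h^\pi(s,a)$ lies in the range of $\Sigma_h(\pi)$ and has $\Sigma_h(\pi)^\dagger$-norm at most $L$. Saravanan & Salla assume the norm bound for all $\pi\in\Pi$. They derive the range condition for suboptimal $\pi\in\Pi$ from two further hypotheses.

- *Self-identifiability:* no suboptimal $\pi\in\Pi$ has a *decoy*. A decoy is a Bellman-complete MDP with the same features and the same trajectory law under $\pi$, in which $\pi$ is optimal.
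- *Closure* (their Assumption 5.3): such an MDP exists whenever a null vector of some $\Sigma_h(\pi)$ changes action comparisons on visited states.

Call an instance *fully excited* if $\Sigma_h(\pi)\succ0$ for all $h$ and all deterministic Markov $\pi$.

**Lemma 4.2.** *A fully excited linear Bellman-complete MDP is self-identifiable and satisfies closure.*

*Proof.* Closure is vacuous. Suppose a second Bellman-complete MDP has the same trajectory law under $\pi$. If the two optimal $Q$-functions agree at stage $h+1$, then they agree almost surely on the stage-$h$ pairs visited by $\pi$. They are linear and $\Sigma_h(\pi)\succ0$, so they agree everywhere. By backward induction the two MDPs have the same optimal value. They also assign the same value to $\pi$. ∎

### Ladders

**Definition 4.3 (Ladder).** A *ladder with ratio $q>1$* has states $(b,x)$, with flag $b\in\{0,1\}$ and level $x\in[0,1]$. Action $a\in\{0,1\}$ leads deterministically to $(b,y)$, where $y=xq^{a-1}$. The features at every stage are
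$$\phi((b,x),a)=\tfrac1{\sqrt2}(b,\;y-b).$$
Rewards vanish before stage $H$, and the mean reward at stage $H$ is linear. We also allow the state space to be restricted to one flag.

Thus action 1 keeps the level and action 0 divides it by $q$. The linear functions are
$$\alpha b+\omega y,\qquad\text{with coefficient vector }\sqrt2\,(\alpha+\omega,\ \omega).\tag{3}$$
We call $\omega$ the *slope*. Maximizing (3) over actions and backing up one stage gives $\alpha b+\max\{\omega,\omega/q\}\,y$. Hence every ladder is linear Bellman complete.

At each stage, a greedy policy takes the same action at all states of positive level. That action is 0 if the slope is negative.

## 5 Geometry of leverage across stages

Condition (2) concerns one change of action. The next theorem bounds the effect of changing the whole policy.

**Theorem 5.1 (Accumulation of leverage).** *Let $\pi$ have leverage at most $L$, let $\pi'$ be any Markov policy, and let $F=\langle\phi_h,u\rangle$.*

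1. *Under linear Bellman completeness,*
$$|\mathbb E^{\pi'}F(S_h,A_h)-\mathbb E^\pi F(S_h,A_h)|\le(\widetilde L^h-1)\|u\|_{\Sigma_h(\pi)}.$$
2. *In a linear MDP, the factor $\widetilde L^h-1$ improves to $hL$. Moreover,*
$$\mathbb E^{\pi'}\max_a|F(S_h,a)|\le(1+hL)\|u\|_{\Sigma_h(\pi)}.$$

*Proof.* Let $\|\cdot\|_j$ be the $L^2$ norm at stage $j$ under $\pi$.

**Part 1.** Set $F_h=F$, $f_j=\max_aF_j(\cdot,a)$ and $F_{j-1}=P_{j-1}f_j$. Inductively, $F_{j-1}$ is the difference of the Bellman backups of $F_j$ and of $0$, so it is linear. By (2),
$$0\le f_j(S_j)-F_j(S_j,A_j)\le L\|F_j\|_j\qquad\text{almost surely under }\pi .$$
The Jensen and Minkowski inequalities give $\|F_{j-1}\|_{j-1}\le\|f_j\|_j\le\widetilde L\|F_j\|_j$. Dynamic programming gives $\mathbb E^{\pi'}F\le\mathbb Ef_1(S_1)$. Therefore
$$\mathbb E^{\pi'}F-\mathbb E^\pi F\le\sum_{j\le h}\mathbb E^\pi[f_j-F_j]\le L\sum_{j\le h}\widetilde L^{h-j}\|F\|_h=(\widetilde L^h-1)\|F\|_h .$$
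Apply the same argument to $-F$.

**Part 2.** We first show that $\rho_j^{\pi'}\ll\rho_j^\pi$. This holds for $j=1$. If $\rho_{j+1}^\pi(E)=0$, then the linear function $P_j\mathbf 1_E$ has $\|\cdot\|_j$-norm zero. By (2), it vanishes for all actions at $\rho_j^\pi$-almost every state. Induction gives $\rho_{j+1}^{\pi'}(E)=0$. Hence (2) also holds almost surely along $\pi'$.

Now take a bounded state function $f_h$. For $j<h$, set $F_j=P_jf_{j+1}$ and $f_j(s)=F_j(s,\pi_j(s))$. Each $F_j$ is linear, and $\|F_j\|_j\le\|f_h\|_h$ by Jensen's inequality. So
$$|\mathbb E^{\pi'}f_h-\mathbb E^\pi f_h|=\Big|\sum_{j<h}\mathbb E^{\pi'}[F_j-f_j]\Big|\le(h-1)L\|f_h\|_h .$$
Apply this to $f_h(s)=F(s,\pi_h(s))$ and to its absolute value. In both cases, changing the action at stage $h$ costs at most a further $L\|F\|_h$. ∎

**Example 5.2 (Equality in part 1).** Take the ladder with $b=0$, initial level 1 and $q=\widetilde L$. Use the scalar feature $y$ and a Bernoulli$(y)$ terminal reward. This instance is fully excited and has leverage $L$. The all-zero and all-one policies have stage-$h$ features $q^{-h}$ and $1$, which gives equality in part 1.

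The example also gives a quick exponential lower bound. If ties favor action 0, GREEDY-LSVI plays the all-zero policy until its first nonzero reward. With probability at least $1/2$, it loses $1-\widetilde L^{-H}$ in each of the first $\lfloor\widetilde L^H/2\rfloor$ episodes. However, this is only a burn-in cost, and it relies on tie-breaking. The next section removes both limitations.

## 6 Regret consequences for GREEDY-LSVI

### 6.1 Failure: exponential regret without decoys

**Theorem 6.1 (Lower bound).** *Let $H\ge1$, $L>0$ and $K\ge CH^2\widetilde L^{2H}$. There is a fully excited ladder in $\mathcal C(2,H,L,2)$, depending only on $(H,L,K)$, with the following property. For every $\lambda>0$, either tie-breaking order, and either version of* GREEDY-LSVI,
$$\mathbb P\Big(\mathrm{Reg}(K)\ge\frac cH\big((1+L)^H-1\big)\sqrt K\Big)\ge\frac14 .$$
*This remains true if the first $\lfloor cK\widetilde L^{-2H}\rfloor$ episodes are played by an optimal policy and added to the data.*

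The proof is in Appendices A and C. The error in the estimated slope is driven by a martingale whose steps are proportional to the terminal level. Once the estimate is negative, these steps shrink by a factor of about $\widetilde L^H$. A negative excursion therefore lasts about $\widetilde L^{2H}$ times longer.

**Corollary 6.2.** *Theorems 6.7 and 6.9 of Saravanan & Salla (2026) are false, even for $H=d=2$.*

*Proof.* Fix $\lambda$ and the failure probability $\delta=1/8$. Take $H=2$ and $K=\lceil4C\widetilde L^4\rceil$, and let $L\to\infty$. By Lemma 4.2, the instance of Theorem 6.1 satisfies their hypotheses. Its witnessed margin (Section 6.3) stays bounded away from zero, by Lemma A.1 and (9). Their two theorems would give regret $O(L^3\sqrt{\log L})$ and $O(L^2\log^2L)$, each with probability $7/8$. Theorem 6.1 gives $\Omega(L^4)$ with probability $1/4$. ∎

Their argument breaks in Lemma S.5.4, which bounds the error from bootstrapped targets using $v^\top Av\le\|v\|_\infty^2\operatorname{tr}A$ for $A\succeq0$. For $A=\mathbf 1\mathbf 1^\top/n$ and $v=\mathbf 1\in\mathbb R^n$, the two sides are $n$ and $1$.

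Exponential regret is not specific to least squares.

**Proposition 6.3 (Two candidate models).** *Let $H\ge1$, $L>0$ and $K\ge64(1+L/2)^{2H}$. There are fully excited ladders $M_+,M_-\in\mathcal C(2,H,L,2)$ with the following property. Any learner that knows both, and always plays an optimal policy of a maximum-likelihood candidate, satisfies*
$$\mathbb E_{M_+}\mathrm{Reg}(K)\ge c\big((1+L/2)^H-1\big)\sqrt K .$$

### 6.2 Success: a matching bound, and linear MDPs

Fix $\delta\in(0,1)$ and put $\ell=\log(4dH/\delta)$.

**Theorem 6.4 (Matching upper bound).** *Consider an MDP in $\mathcal C(d,H,L,B)$. Let $\lambda\ge H\ell$ and*
$$\beta=H\sqrt{d\log(1+K/\lambda)+2\ell}+\sqrt\lambda B .$$
*For either version of* GREEDY-LSVI*, with probability at least $1-\delta$,*
$$V_1^\star-V_1^{\pi^k}\le\frac{5H^2\beta\Psi}{\sqrt k}\quad\text{for all }k\le K,\qquad\text{and hence}\qquad\mathrm{Reg}(K)\le10H^2\beta\Psi\sqrt K .$$

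Take $\lambda=H\ell$ and $d,B\ge2$, padding the ladder's features with zeros if $d>2$. For $K\ge CH^2\widetilde L^{2H}$, Theorems 6.1 and 6.4 then agree up to logarithms and polynomial factors in $d$, $H$ and $B$. The coefficient $\Psi$ is polynomially bounded in $H$ exactly when $L=O(\log H/H)$.

**Theorem 6.5 (Linear MDPs).** *Consider a normalized linear MDP in which every suboptimal $\pi\in\Pi$ has leverage at most $L$. With $\lambda=\ell$, clipped* GREEDY-LSVI *satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le H+CH^2(1+HL)\sqrt{dK\log(4dHK/\delta)} .$$

The separation from Theorem 6.1 is not caused by badly scaled features. On the hard ladder, $\|w\|_2\le2\sup|\langle\phi,w\rangle|$ for every $w$, with the supremum over the pairs reachable at any given stage. To see this, evaluate at action 1 in states $(0,1)$ and $(1,1)$.

### 6.3 Regret under a witnessed margin

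An instance has *witnessed margin* $(\gamma_0,p_0)$ if every suboptimal $\pi\in\Pi$ has a stage $h$ with $\mathbb P^\pi(g_h^\pi(S_h)\ge\gamma_0)\ge p_0$.

**Theorem 6.6 (Margin rates).** *The following statements hold for either version of* GREEDY-LSVI.

1. *Let $H\ge1$, $L>0$ and $0<\gamma_0\le cL/(H^2\widetilde L)$. There is a fully excited ladder in $\mathcal C(2,H,L,2)$ with witnessed margin $(\gamma_0,1/2)$ such that, for all $\lambda>0$ and $K\ge\Psi^2/\gamma_0^2$,*
$$\mathbb P\big(\mathrm{Reg}(K)\ge c\Psi^2/(H^3\gamma_0)\big)\ge1/4 .$$
2. *Under the assumptions of Theorem 6.4 and witnessed margin $(\gamma_0,p_0)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le50H^4\beta^2\Psi^2/(p_0\gamma_0).$$

## 7 Discussion and implications

In a linear MDP, every bounded state function has a linear backup. Bounded leverage then forces a policy's state distribution to dominate that of every other policy. Bellman completeness constrains far fewer backups. On a ladder, two policies can occupy different levels, and neither policy's leverage says anything about the other's scale.

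Saravanan & Salla suggest exploring only when an action-sensitive null direction is detected. On our instances, no on-policy covariance has such a direction. A useful trigger must therefore also respond to directions that are excited weakly.

Two gaps remain. We have not determined the polynomial factors in $H$ and $d$. Also, Theorem 6.4 imposes the range condition on optimal greedy policies, which Saravanan & Salla do not. The lower bound applies under their hypotheses, but we do not know whether those hypotheses permit still larger regret.

## 8 Conclusion

Excluding decoys and bounding one-step leverage does not make GREEDY-LSVI efficient under linear Bellman completeness. On $\mathcal C(d,H,L,B)$, for large $K$ and a tuned ridge parameter, its worst-case regret scales as $((1+L)^H-1)\sqrt K$, up to logarithms and polynomial factors in $d$, $H$ and $B$. On normalized linear MDPs, the clipped algorithm pays only linearly in $L$ and polynomially in $H$.

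## A A concrete hard instance

Set
$$\epsilon=\frac1{50},\quad\eta=\frac\epsilon{4H},\quad p=\frac{\epsilon^3}{64H},\quad\nu=\eta p,\quad\theta_0=\frac{\epsilon\nu}{80},\quad q=1+(1-\eta)L .$$
Thus $\theta_0$ is a universal constant times $H^{-2}$. The binomial expansion gives
$$\Psi\ge q^H-1\ge(1-\eta)^H\Psi\ge\Psi/2.\tag{4}$$

For $0<\theta\le\theta_0$, let $M_\theta$ be the ladder with ratio $q$ and terminal reward
$$R=b/2+\theta y+\xi/4\in[0,1].$$
Here $\xi$ is an independent uniform sign if $b=1$ and $x>0$, and is zero otherwise. There are three initial states.

| Episode type | Initial state | Probability |
|---|---|---|
| quiet | $(0,1)$ | $1-\eta$ |
| noisy | $(1,1)$ | $\nu$ |
| baseline | $(1,0)$ | $\eta-\nu$ |

Quiet episodes keep the leverage close to $q-1$. Noisy episodes perturb the estimated slope. Baseline episodes prevent the coefficient of $b$ from absorbing that perturbation.

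**Lemma A.1.** *$M_\theta$ is fully excited, belongs to $\mathcal C(2,H,L,2)$, and has witnessed margin $(\theta(1-1/q),1/2)$. The all-zero policy has suboptimality at least $\theta(1-q^{-H})/2$.*

*Proof.* Under any deterministic Markov policy, the quiet and baseline features are $(0,y)/\sqrt2$ with $y>0$ and $(1,-1)/\sqrt2$. These span $\mathbb R^2$. Also $Q_h^\star=b/2+\theta y$, so $\|w_h^\star\|_2\le2$ by (3).

Fix $\pi\in\Pi$ and a stage. Quiet and noisy episodes have the same level $x$ and the same next level $y\ge x/q$. For a vector $u$ of slope $\omega$, changing the action changes $\langle\phi,u\rangle$ by at most $|\omega|x(1-1/q)\le(q-1)|\omega|y$. Quiet episodes give $\|u\|_{\Sigma_h(\pi)}\ge\sqrt{1-\eta}\,|\omega|y$. Since $q-1=(1-\eta)L$, condition (2) follows.

A suboptimal greedy policy takes action 0 at positive levels at some stage. At the first such stage, quiet episodes have level 1 and gap $\theta(1-1/q)$. Under the all-zero policy, quiet episodes lose $\theta(1-q^{-H})$. ∎

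## B Auxiliary lemmas

**Lemma B.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $x_i\in\mathbb R^d$ be predictable with $\|x_i\|_2\le1$, and let $\zeta_i\in[-H,H]$ be martingale differences. Put $W_k=\lambda I+\sum_{i<k}x_ix_i^\top$. With probability at least $1-\delta'$, for all $k\le K$,*
$$\Big\|\sum_{i<k}x_i\zeta_i\Big\|_{W_k^{-1}}\le H\sqrt{d\log(1+K/\lambda)+2\log(1/\delta')} .$$

For arbitrary real numbers $f_i$, the inequality $X^\top(\lambda I+XX^\top)^{-1}X\preceq I$ gives
$$\Big\|\sum_{i<k}x_if_i\Big\|_{W_k^{-1}}\le\Big(\sum_{i<k}f_i^2\Big)^{1/2}.\tag{5}$$

The next lemma is a standard matrix Chernoff argument.

**Lemma B.2.** *Let $\kappa^2=1+\ell/\lambda$. With probability at least $1-\delta/2$, for all $k$ and $h$,*
$$\sum_{i<k}\Sigma_h(\pi^i)\preceq\kappa^2W_{k,h}.$$

*Proof.* Fix $h$, and put $s=\ell/\lambda$ and $X_i=\phi_{i,h}\phi_{i,h}^\top$. Let $\mathbb E_{i-1}$ condition on the earlier episodes. Since $e^{-sX_i}\preceq I-(1-e^{-s})X_i$, we have
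$$\log\mathbb E_{i-1}e^{-sX_i}\preceq-(1-e^{-s})\Sigma_h(\pi^i).$$
For fixed symmetric $A$ and random symmetric $X$, $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3). Hence
$$\operatorname{tr}\exp\Big((1-e^{-s})\sum_{i<k}\Sigma_h(\pi^i)-sG_{k,h}\Big)$$
is a nonnegative supermartingale starting at $d$. By Ville's inequality, it stays below $e^\ell$ except with probability $\delta/(4H)$. On that event,
$$(1-e^{-s})\sum_{i<k}\Sigma_h(\pi^i)\preceq sG_{k,h}+\ell I=sW_{k,h}.$$
Use $s/(1-e^{-s})\le1+s$ and a union bound over $h$. ∎

## C Proof of Theorem 6.1 and Theorem 6.6(1)

**Propagation of a negative slope.** For $2\times2$ matrices, $\operatorname{adj}(\lambda I+G)=\lambda I+\operatorname{adj}G$. So if $v=Gu$ and $W=\lambda I+G$, then
$$\det(W)\,W^{-1}v=\lambda v+\det(G)\,u.\tag{6}$$
This identity lets us treat all ridge parameters together. Define the cone $\mathcal K=\{w:w_1\ge0,\ w_2<0\}$.

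**Lemma C.1.** *Suppose that the data contain a baseline episode and that $\widehat w_{k,H}\in\mathcal K$. Then the fitted slope is negative at every stage, in either version of the algorithm.*

*Proof.* Write $G$ and $W$ for the matrices at stage $h<H$.

*Plain version.* Suppose the fit $\alpha b+\omega y$ at stage $h+1$ has its coefficient vector in $\mathcal K$. The targets at stage $h$ are exactly $\alpha b+(\omega/q)y$, whose coefficient vector $u$ is also in $\mathcal K$. We have $G_{12}=\frac12\sum b(y-b)\le0$, and the baseline episode gives $G_{22}>0$. Hence $Gu\in\mathcal K$. By (6), $\widehat w_{k,h}\in\mathcal K$.

*Clipped version.* We propagate the property $\omega<0<\alpha$, which holds at stage $H$ by (3). Suppose it holds at stage $h+1$. The targets are then zero when $b=0$. When $b=1$ they equal $f(y)$, where $f$ is nonnegative and nonincreasing with $f(0)>0$. Let $N$ count the samples with $b=1$, and sum over those samples. The new fit $w$ satisfies
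$$2\sqrt2\det(W)\,w_2=2\lambda\sum(y-1)f(y)+\Big[N\sum(y-1)f(y)-\sum(y-1)\sum f(y)\Big].$$
The first term is negative because of the baseline episode. The bracket is nonpositive by Chebyshev's sum inequality. So $w_2<0$. The first normal equation now gives
$$W_{11}(w_1-w_2)=\tfrac1{\sqrt2}\sum f(y)-\Big(\lambda+\tfrac12\sum y\Big)w_2>0,$$
so the new $\alpha$ is positive. ∎

**A long negative excursion.** Define
$$m=\frac{\theta_0}\theta\ge1,\qquad T=\frac{\epsilon m^2}\nu\ge4,\qquad T'=\frac{10T}{\epsilon^2},\qquad K_\theta=2T'q^{2H}.$$
Then
$$\theta T'=m/8,\qquad K_\theta=\frac{\theta_0q^{2H}}{4\theta^2}.\tag{7}$$

**Lemma C.2.** *Run either version on $M_\theta$, with any $\lambda>0$. With probability at least $1/4$, at least $\epsilon^2K_\theta/20$ of the episodes $k\le K_\theta$ use a policy that takes action 0 at all positive levels and all stages. This remains true if episodes $k\le T$ use arbitrary policies in $\Pi$ chosen from the past.*

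*Proof.* Run the algorithm indefinitely. Let $z_k\in\{1,q^{-1},\dots,q^{-H}\}$ be the terminal level that $\pi^k$ produces from level 1. It is determined before episode $k$.

Let $b_k$ and $\xi_k$ be the flag and noise of episode $k$. This pair is independent of the past, with $\mathbb Eb_k=\eta$, $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2=\nu$. Put
$$t_n=\sum_{k\le n}z_k^2,\qquad Z_n=\sum_{k\le n}z_k\xi_k,\qquad N_n=\sum_{k\le n}b_k,$$
$$J_n=\sum_{k\le n}|\xi_k|,\qquad Y_n=\sum_{k\le n}|\xi_k|z_k .$$
Let $\bar\sigma_i$ be the average of the first $i$ nonzero noises. These noises are independent uniform signs. Finally, define
$$\tau=\min\{n:|Z_n|\ge2m\},\qquad\mathcal I=\{n\ge\tau:t_n\le t_\tau+T\},\qquad U=\frac{\nu T'}\epsilon=\frac{10m^2}{\epsilon^2}.$$

*Step 1: a good event.* Both $Z_n$ and $Z_n^2-\nu t_n$ are martingales, and $Z$ has increments at most one in absolute value. Optional stopping gives $\nu\,\mathbb Et_\tau\le(2m+1)^2\le9m^2$. Since $t_n\ge nq^{-2H}$, the time $\tau$ is almost surely finite. From $\mathbb EZ_\tau=0$ we get
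$$\mathbb P(Z_\tau<0)\ge\frac{2m}{4m+1}\ge\frac25 .$$
Each of the following statements fails with probability at most $\epsilon$.

- (a) $t_\tau\le9T/\epsilon^2$.
- (b) $\sum_{k:t_k\le T}b_kz_k^2\le T/4$.
- (c) $\sum_{k:t_k\le T'}|\xi_k|z_k^2\le U$.
- (d) $t_\tau>T$.
- (e) $|Z_n-Z_\tau|\le m$ for all $n\in\mathcal I$.
- (f) $J_n\le(p/\epsilon)N_n$ for all $n$.
- (g) $|\bar\sigma_i|\sum_{j=0}^H\min\{iq^{-j},Uq^j\}\le8H\sqrt U/\epsilon$ for all $i\ge1$.

Statements (a)–(c) follow from Markov's inequality. The three expectations are at most $9T/\epsilon$, $\eta T$ and $\nu T'$, where the last two bounds use that $t_k$ is predictable.

For (d) and (e), multiply the increments of $Z$ by the predictable indicators $\mathbf 1\{t_k\le T\}$ and $\mathbf 1\{k>\tau,\ t_k\le t_\tau+T\}$, respectively. Each resulting martingale has variance at most $\nu T=\epsilon m^2$. Apply Kolmogorov's maximal inequality.

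For (f) and (g), recall that running averages of i.i.d. variables form a reverse martingale. Among episodes with $b_k=1$, the indicators of being noisy are i.i.d. Bernoulli$(p)$. Doob's maximal inequality gives (f).

For (g), split the supremum of the $j$th term at $i_j=Uq^{2j}$. The forward and reverse $L^2$ maximal inequalities bound its expectation by
$$q^{-j}\,\mathbb E\max_{i\le i_j}i|\bar\sigma_i|+Uq^j\,\mathbb E\sup_{i\ge i_j}|\bar\sigma_i|\le2q^{-j}\sqrt{i_j}+\frac{2Uq^j}{\sqrt{i_j}}=4\sqrt U .$$
Sum over the $H+1\le2H$ values of $j$ and apply Markov's inequality.

With probability at least $2/5-7\epsilon>1/4$, statements (a)–(g) hold and $Z_\tau<0$. Work on this event and fix $n\in\mathcal I$. By (a), (d) and (e),
$$T<t_n\le T',\qquad-4m\le Z_n\le-m.\tag{8}$$

*Step 2: the unregularized fit at stage $H$.* Regress the first $n$ terminal rewards on $(b_k,y_k)$, where $y_k$ is the realized terminal level. Put $\bar y=Y_n/N_n\in[0,1]$ and $D=\sum_{k\le n}(y_k-b_k\bar y)^2$. By (b) and (8),
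$$T'\ge t_n\ge D\ge\sum_{k:t_k\le T}(1-b_k)z_k^2\ge T-1-T/4\ge T/2 .$$
The least-squares slope is
$$\omega=\theta+\frac{Z_n-E}{4D},\qquad\text{where}\quad E=\bar y\sum_{k\le n}\xi_k=\frac{J_n}{N_n}\,Y_n\,\bar\sigma_{J_n}.$$
Suppose $n_j$ of the noisy episodes so far ended at level $q^{-j}$. Then $n_j\le J_n$, and $n_jq^{-2j}\le U$ by (c). Therefore $Y_n\le\sum_j\min\{J_nq^{-j},Uq^j\}$. Statements (f) and (g) give
$$|E|\le\frac{8pH\sqrt U}{\epsilon^2}=\frac{\sqrt{10}}8\,m\le\frac m2 .$$
Together with (7), (8) and $m/T\le\nu/\epsilon$, this yields
$$-\frac14\le-\frac{9m}{4T}\le\omega\le\theta-\frac m{8T'}=0 .$$
The other coefficient is $\alpha=\bar R-\omega\bar y$, where $\bar R\ge1/4$ is the average reward of the episodes with $b_k=1$. So $\alpha+\omega\ge0$. By (3), the least-squares vector $u$ has $u_1\ge0\ge u_2$.

*Step 3: the ridge fit.* By (8), $J_n\ge|Z_n|\ge m$. By (f), there are $N_n-J_n\ge J_n\ge m$ baseline episodes. Let $v=\sum_{k\le n}\phi_{k,H}R_{k,H}=G_{n+1,H}\,u$. Then $v_1\ge0$. Noisy episodes contribute nonpositively to $v_2$, so
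$$\sqrt2\,v_2\le-\tfrac12(N_n-J_n)+\theta t_n\le-m/2+m/8<0 .$$
Identity (6) gives $\widehat w_{n+1,H}\in\mathcal K$. Since $n\ge t_n>T$, episode $n+1$ is played by the algorithm. Lemma C.1 gives $z_{n+1}=q^{-H}$.

*Step 4: counting.* We have shown that $t_{n+1}=t_n+q^{-2H}$ for every $n\in\mathcal I$. By induction, $\mathcal I$ contains $\tau,\dots,\tau+\lfloor Tq^{2H}\rfloor$. This gives at least $Tq^{2H}=\epsilon^2K_\theta/20$ episodes of the required kind. Each $n\in\mathcal I$ satisfies $n\le t_nq^{2H}\le K_\theta/2$, so these episodes all have index at most $K_\theta$. ∎

By Lemmas A.1 and C.2, with probability at least $1/4$,
$$\mathrm{Reg}(K)\ge\frac{\epsilon^2}{40}K_\theta\,\theta(1-q^{-H})\qquad\text{for all }K\ge K_\theta .$$

*Proof of Theorem 6.1.* Choose
$$\theta=q^H\sqrt{\theta_0/(4K)}.\tag{9}$$
The assumption on $K$ ensures $\theta\le\theta_0$, and (7) gives $K_\theta=K$. The regret bound above becomes $\frac{\epsilon^2}{80}(q^H-1)\sqrt{\theta_0K}$. Now apply (4). The statement about initial episodes follows from $T=\epsilon^2Kq^{-2H}/20\ge\epsilon^2K\widetilde L^{-2H}/20$. ∎

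*Proof of Theorem 6.6(1).* Choose $\theta=\gamma_0/(1-1/q)$. Since $1-1/q\ge L/(2\widetilde L)$, the assumption on $\gamma_0$ ensures $\theta\le\theta_0$. We have
$$(q^H-1)/H\le q^{H-1}(q-1)\le q^H-1.$$
By (7), the right inequality gives $K_\theta\le\Psi^2/\gamma_0^2$. By the left inequality, the regret bound above is at least $\epsilon^2\theta_0(q^H-1)^2/(160H\gamma_0)$. Apply (4). ∎

## D Proofs for the upper bounds

*Proof of Theorem 6.4.* Apply Lemma B.1 at each stage, with $\delta'=\delta/(2H)$, to the noise
$$\zeta_{i,h}=R_{i,h}+V_{h+1}^\star(S_{i,h+1})-Q_h^\star(S_{i,h},A_{i,h}).$$
Work on these events and that of Lemma B.2. Since $\lambda\ge H\ell$, we have $\kappa^H\le\sqrt e$.

**Estimation error.** Fix $k$, and put $e_h=\widehat w_{k,h}-w_h^\star$ and $f_h=\widehat V_{k,h}-V_h^\star$. Then
$$W_{k,h}e_h=\sum_{i<k}\phi_{i,h}\zeta_{i,h}-\lambda w_h^\star+\sum_{i<k}\phi_{i,h}f_{h+1}(S_{i,h+1}).$$
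With or without clipping, $|f_h(s)|\le\max_a|\langle\phi_h(s,a),e_h\rangle|$. Almost surely, (2) holds at every sampled state for all vectors simultaneously. Thus
$$|f_h(S_{i,h})|\le|\langle\phi_{i,h},e_h\rangle|+L\|e_h\|_{\Sigma_h(\pi^i)} .$$
By (5), Minkowski's inequality and Lemma B.2,
$$\|e_h\|_{W_{k,h}}\le\beta+(1+\kappa L)\|e_{h+1}\|_{W_{k,h+1}},$$
where the last term is absent at $h=H$. Consequently $\|e_h\|_{W_{k,h}}\le H\beta(\kappa\widetilde L)^{H-h}$.

**Suboptimality.** Let $k\ge2$ and fix $h$. By Lemma B.2, some $i<k$ satisfies
$$\|e_h\|_{\Sigma_h(\pi^i)}\le\kappa\|e_h\|_{W_{k,h}}/\sqrt{k-1}.$$
Let $\pi^\star$ be greedy for $Q^\star$. Since $\pi^k$ is greedy for the fitted scores,
$$g_h^{\pi^k}(s)\le\langle e_h,\ \phi_h(s,\pi_h^k(s))-\phi_h(s,\pi_h^\star(s))\rangle .$$
The expectation of the right side under $\pi^k$ compares the mean of $\langle\phi_h,e_h\rangle$ under two policies. One is $\pi^k$, and the other switches from $\pi^k$ to $\pi^\star$ at stage $h$. Compare each with $\pi^i$ using Theorem 5.1(1):
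$$\mathbb E^{\pi^k}g_h^{\pi^k}(S_h)\le\frac{2(\widetilde L^h-1)\,\kappa H\beta(\kappa\widetilde L)^{H-h}}{\sqrt{k-1}}\le\frac{2\sqrt e\,H\beta\Psi}{\sqrt{k-1}}\le\frac{5H\beta\Psi}{\sqrt k}.$$
Sum over $h$ using (1). For $k=1$, condition (2) with $u=w_h^\star$ bounds the suboptimality by $H^2L\le H^2\beta\Psi$. Summing over $k$ completes the proof. ∎

*Proof of Theorem 6.6(2).* Put $D_0=5H^2\beta\Psi$. By (1), every suboptimal greedy policy loses at least $p_0\gamma_0$. On the event of Theorem 6.4, a suboptimal episode $k\le K$ therefore satisfies $k\le(D_0/(p_0\gamma_0))^2$. Summing $D_0/\sqrt k$ over these episodes gives at most $2D_0^2/(p_0\gamma_0)$. ∎

*Proof of Theorem 6.5.* **Confidence.** We use the covering argument of Jin et al. (2020), without bonuses. Write
$$\overline Q_{k,h}=r_h+P_h\widehat V_{k,h+1}=\langle\phi_h,\overline w_{k,h}\rangle,\qquad\|\overline w_{k,h}\|_2\le H\sqrt d .$$
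Since $\lambda\ge1$, inequality (5) gives $\|\widehat w_{k,h}\|_2\le H\sqrt K$. The ball of this radius has a $1/K$-net of size at most $(3HK^{3/2})^d$.

For each stage and each net point, with clipped value function $V$, apply Lemma B.1 to the noise $R_{i,h}+V(S_{i,h+1})-(r_h+P_hV)(S_{i,h},A_{i,h})$. Passing from $\widehat w_{k,h+1}$ to the nearest net point changes each noise by at most $2/K$. By (5), it changes the self-normalized sum by at most 2. Adding the ridge bias $\sqrt\lambda H\sqrt d$, we get with probability at least $1-\delta/2$,
$$\|\widehat w_{k,h}-\overline w_{k,h}\|_{W_{k,h}}\le\beta':=CH\sqrt{d\log(4dHK/\delta)}\qquad\text{for all }k\le K\text{ and }h .$$

**Suboptimality.** Put $\varepsilon_h(s)=\max_a|\widehat Q_{k,h}-\overline Q_{k,h}|(s,a)$. Clipping is monotone and 1-Lipschitz, and it fixes $\overline Q_{k,h}$. Therefore
$$\max_a\overline Q_{k,h}(s,a)-\varepsilon_h(s)\le\widehat V_{k,h}(s)\le\overline Q_{k,h}(s,\pi_h^k(s))+\varepsilon_h(s).$$
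Telescope the left inequality under $\pi^\star$ and the right one under $\pi^k$:
$$V_1^\star-V_1^{\pi^k}\le\sum_h\big(\mathbb E^{\pi^\star}\varepsilon_h(S_h)+\mathbb E^{\pi^k}\varepsilon_h(S_h)\big).$$
Suppose that $n\ge1$ earlier episodes were suboptimal. For each $h$, Lemma B.2 provides one of them, say $i$, with
$$\|\widehat w_{k,h}-\overline w_{k,h}\|_{\Sigma_h(\pi^i)}\le\beta'\sqrt{2/n}.$$
Theorem 5.1(2), applied with $\pi=\pi^i$, bounds the suboptimality of $\pi^k$ by $2H(1+HL)\beta'\sqrt{2/n}$. The first suboptimal episode costs at most $H$. Sum over $n$. ∎

## E Proof of Proposition 6.3

*Proof.* Use the ladder with $b=1$ and $q=1+L/2$, started uniformly at levels 0 and 1. In $M_\pm$, the terminal reward is Bernoulli$(1/2\pm\theta y)$, where $\theta=2q^H/\sqrt K\le1/4$.

Both instances are fully excited and have $\|w_h^\star\|_2\le2$. If the positive next level is $y$, the function (3) has squared on-policy norm
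$$\tfrac12\big(\alpha^2+(\alpha+\omega y)^2\big)\ge\omega^2y^2/4.$$
Changing the action changes it by at most $(q-1)|\omega|y$. So the leverage is at most $2(q-1)=L$.

The learner's terminal level from level 1 is $z_k=1$ when it selects $M_+$, and $z_k=q^{-H}$ otherwise. Let $N$ count the episodes $k\le K$ with $z_k=1$. Let $\Lambda_k$ be the likelihood ratio of $M_+$ to $M_-$ after $k$ episodes. The Hellinger affinity of episode $k$ is
$$\tfrac12+\tfrac12\sqrt{1-4\theta^2z_k^2}\le1-\theta^2z_k^2.$$
Since $z_k=1$ implies $\Lambda_{k-1}\ge1$,
$$\mathbb E_-\sqrt{\Lambda_k}\le\mathbb E_-\sqrt{\Lambda_{k-1}}-\theta^2\,\mathbb P_-(z_k=1).$$
Summing gives $\mathbb E_-N\le\theta^{-2}\le K/4$. Hence the event $\mathcal E=\{N\le K/2\}$ has $\mathbb P_-(\mathcal E)\ge1/2$.

Bounding relative entropy by $\chi^2$-divergence, episode $k$ contributes at most $11\theta^2z_k^2$ to $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)$. Thus
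$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le11\theta^2\big(\mathbb E_-N+Kq^{-2H}\big)\le55 .$$
Data processing gives $55\ge\frac12\log(1/\mathbb P_+(\mathcal E))-\log2$, so $\mathbb P_+(\mathcal E)\ge c$. On $\mathcal E$, the regret in $M_+$ is at least
$$\frac K2\cdot\frac\theta2(1-q^{-H})=\frac12(q^H-1)\sqrt K. \qquad ∎$$

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.

L. Civitavecchia and M. Papini. Exploration-free reinforcement learning with linear function approximation. *Reinforcement Learning Journal*, 6:1856–1879, 2025.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

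V. S. Karajgikar, J. S. Borrero, and C. Vogiatzis. Minimum information for bounded regret: Greedy maximum-likelihood learning with deterministic feedback. arXiv:2612.30808, 2026.

H. Liang, J. Cheng, S. R. Sinclair, and Y. Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694, 2026.

M. Saravanan and R. K. Salla. When can pure exploitation succeed in linear RL? Decoys and self-identifiability for greedy LSVI. *Reinforcement Learning Journal*, 7, 2026.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. *NeurIPS*, 2025.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

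G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

R. Wu, A. Sekhari, A. Krishnamurthy, and W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. *ICLR*, 2025.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
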